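\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\order}{\mathcal{O}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}

\title{\bf Closed Macroscopic Laws for the SK Spin-Glass:\\ The Optimal Worst-Case Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately $d$ order parameters can describe the Glauber dynamics of the Sherrington-Kirkpatrick spin-glass, in the worst case over initial states. The temperature is any positive finite number, the time interval is fixed, and $N\to\infty$ at fixed $d$. The optimal error in the magnetisation and in the energy is of order $d^{-4}$. For an arbitrary choice of $d$ observables we construct two disorder-dependent initial states, each with independent spins, in which these observables have the same averages but whose flows differ by at least $cd^{-4}$. Conversely, we give $d$ macroscopic observables for which every global solution of the equipartitioning closure of Coolen and Sherrington has time-averaged error at most $Cd^{-4}$. The exponent is due to small groups of spins whose local fields pass rapidly through zero. No replica calculation is used.
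\end{abstract}

\tableofcontents

\section{Introduction}

The Glauber dynamics of an infinite-range ferromagnet reduces, for large systems, to one differential equation for the magnetisation. In the Sherrington-Kirkpatrick (SK) model \cite{SK}, where the couplings are random, the equation for each observable brings in new ones. The established response is to work with functions of two times or with distributions of paths. This was done for soft spins by Sompolinsky and Zippelius \cite{SZ}. For Ising spins there are the large deviation bounds of Grunwald \cite{Gr}, the analysis of sequential scans by Dandi et al \cite{DGPZ}, and the cavity theory of equilibrium correlations by Szamel \cite{Sz26}.

Coolen and Sherrington \cite{CS} proposed to keep a few instantaneous observables instead, and to close their equations by giving equal weight to all configurations with the same observed values. With the magnetisation and the energy they obtained the direction of the flow seen in simulations, but overestimated its speed. A solvable toy model \cite{CF} showed deviations at intermediate times as well. Laughton, Coolen and Sherrington \cite{LCS} formulated the procedure for an arbitrary list of observables. They expected only small gains from finitely many additions, and passed to the joint distribution of spins and fields, leaving open whether the result is exact. MacLaurin \cite{Mac} later presented an autonomous equation for this distribution, for initial states independent of the couplings. Two low-order truncations of a related kinetic theory were found to be inexact by Szamel \cite{Sz97}. For spherical models with Langevin dynamics, Ben Arous, Gheissari and Jagannath \cite{BGJ} replaced closed equations by differential inequalities for two observables, valid from all initial states.

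Each of these studies works out a particular choice of variables. In this paper we ask what the best choice of $d$ variables can achieve. An autonomous law claims that the present values of the order parameters determine their future, however the system was prepared. We therefore judge it by its largest error over initial states, including states correlated with the couplings. At any positive finite temperature, on any fixed time interval, and with $N\to\infty$ taken first, we prove the following.
\begin{enumerate}
\item No set of $d$ observables determines the future magnetisation, or the future energy, to better than $cd^{-4}$. Both the observables and the method of prediction may depend on the couplings in any way.
\item For a suitable set of $d$ macroscopic observables, every global solution of the equipartitioning closure has time-averaged error at most $Cd^{-4}$, from every initial state.
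\item The optimal exponent for prediction is still $4$ if the error is maximised over time instead of averaged.
\end{enumerate}
Thus accuracy $\epsilon$ requires of the order of $\epsilon^{-1/4}$ order parameters. For the time-averaged error, no other method improves on the procedure of \cite{CS}, applied to the right observables, by more than a constant factor. We know of no earlier bound, in either direction, on the optimal error as a function of $d$ for this model.

The exponent can be understood as follows. The velocities of the local fields are bounded only in mean square over the sites, so a fraction $d^{-2}$ of the fields can move at a speed of order $d$. Divide these sites into $2d$ groups. The initial state can be arranged so that each group crosses zero at its own prescribed time. Changing one such time by $d^{-1}$ changes the magnetisation by $d^{-3}\times d^{-1}$, and $d$ observables cannot record $2d$ independent times. In the other direction, such crossings are the only obstacle to a bounded fourth time derivative, and their total effect on that derivative is integrable.

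Several of our tools are borrowed. The use of the Borsuk-Ulam theorem to limit continuous encodings, and the free-knot encoding of section 5.3, come from DeVore, Howard and Micchelli \cite{DHM}. Section 2.3 is a Bakry-\'Emery calculation \cite{BE}; an integrated version was applied to the SK model at high temperature by Wang \cite{Wang}. Section 3.2 uses a multiplier in the manner of Morawetz \cite{Mo}. Section 4.1 uses Bolthausen's Gaussian conditioning \cite{Bo} and the truncation idea of Lyubarskii and Vershynin \cite{LV}. Matching values of a Laplace transform, as in section 5.2, is familiar in linear model reduction \cite{An}.

\section{Macroscopic Descriptions of the Dynamics}

\subsection{Model and Notation}

The spins are $\sigma\in\{-1,1\}^N$. The coupling matrix $A$ is symmetric with zero diagonal, and
\begin{equation}
A_{ij}=\frac{J_0}{N}+\frac{J}{\sqrt N}z_{ij}\qquad(i<j)
\label{eq:SK}
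\end{equation}
with independent standard Gaussian $z_{ij}$. We fix $\beta,J\in(0,\infty)$, $J_0,\theta\in\RR$ and a time horizon $t_*>0$. A symmetric matrix with zero diagonal is called \emph{admissible} if $\|A\|_\op\le K\equiv3J+|J_0|$. The matrix (\ref{eq:SK}) is admissible with high probability, by which we mean with probability tending to one as $N\to\infty$. Sections 2.3, 3 and 5 use nothing else about $A$. For admissible $A$ the matrix $(A_{ij}^2)$ has row sums, column sums and hence operator norm at most $K^2$.

Products and functions of vectors are taken site by site, and
\[
[u]\equiv\frac1N\sum_iu_i,\qquad \|u\|^2\equiv[u^2].
\]
Let $\sigma^k$ be $\sigma$ with spin $k$ reversed, and $\Delta_kF(\sigma)\equiv F(\sigma^k)-F(\sigma)$. With $f(h)\equiv\tanh\beta h$, the fields, rates, generator and semigroup are
\[
h=A\sigma+\theta,\qquad w_k=\tfrac12\left(1-\sigma_kf(h_k)\right),\qquad
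L=\sum_kw_k\Delta_k,\qquad P_t=e^{tL}.
\]
We shall often use the product rule, which holds for any bilinear product:
\begin{equation}
L(XY)=(LX)Y+X(LY)+\sum_kw_k(\Delta_kX)(\Delta_kY).
\label{eq:product}
\end{equation}
The magnetisation and the energy per spin are
\[
m=[\sigma],\qquad E=-\tfrac12[\sigma A\sigma]-\theta m .
\]
This pair is equivalent to the pair $(m,r)$ of \cite{CS}, since $E=-\frac12J_0m^2-\theta m-Jr+J_0/2N$. The letter $\Phi$ stands for either $m$ or $E$.

For $x\in[-1,1]^N$ we write $\bra\cdot\ket_x$ for the average over independent spins with means $x_i$. The corners of the cube give the single configurations. We write $\EE_x$ for expectation over the dynamics started from this distribution, at fixed $A$, and
\[
\Phi_x(t)\equiv\EE_x\Phi(\sigma(t)).
\]
The sensitivity of an observable to spin flips is measured by
\[
\D(F)^2\equiv\max_\sigma\sum_k(\Delta_kF(\sigma))^2 .
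\]
We call $F$ \emph{macroscopic} if $\D(F)=\order(N^{-1/2})$. Both $m$ and $E$ are macroscopic. By (\ref{eq:var}) below, the fluctuations of such observables under $\EE_x$ are $\order(N^{-1/2})$ at all finite times, so $\Phi_x(t)$ is what a single run of the dynamics shows.

Constants $c,C>0$, and those implied by $\order(\cdot)$ in the proofs, depend only on $\beta,J,J_0,\theta,t_*$. Any further dependence is shown by a subscript.

\subsection{Closure with $d$ Order Parameters}

Our first result limits every theory that predicts the flow from the initial values of $d$ observables.

\begin{theorem}
Let $\Phi\in\{m,E\}$. There is $c>0$ such that for each fixed $d\ge1$ the following holds with high probability for the couplings (\ref{eq:SK}). For every map $\Omega:\{-1,1\}^N\to\RR^d$ there are $x,x'\in[-1,1]^N$ with
\begin{equation}
\bra\Omega\ket_x=\bra\Omega\ket_{x'},\qquad
\int_0^{t_*}|\Phi_x(t)-\Phi_{x'}(t)|\,dt\ge cd^{-4}.
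\label{eq:lower}
\end{equation}
There are also two configurations $\sigma,\sigma'$ with
\begin{equation}
|\Omega(\sigma)-\Omega(\sigma')|^2\le4\sum_{\mu=1}^d\D(\Omega_\mu)^2,\qquad
\int_0^{t_*}|\Phi_\sigma(t)-\Phi_{\sigma'}(t)|\,dt\ge\tfrac12cd^{-4}.
\label{eq:lowerpure}
\end{equation}
\end{theorem}

For macroscopic $\Omega$ the two configurations lie in the same subshell, up to $\order(N^{-1/2})$.

The closure of \cite{CS,LCS} replaces the exact evolution of the averages of $\Omega$ by
\begin{equation}
\frac{d}{dt}\omega=\pi_\omega(L\Omega),
\label{eq:closure}
\end{equation}
where $\pi_\omega$ is the uniform average over the subshell $\Omega(\sigma)=\omega$, followed by the disorder average and the limit $N\to\infty$. We treat all variants of this rule together. Suppose that $\Omega$ is defined for every $N$ and every admissible $A$. Let $\mathcal K\subset\RR^{2d}$ be the closed convex hull of all points $(\Omega(\sigma),L\Omega(\sigma))$, as $N$, $A$ and $\sigma$ vary. A \emph{subshell flow} is a locally absolutely continuous curve $\omega:[0,\infty)\to\RR^d$ with $(\omega,\dot\omega)\in\mathcal K$ for almost all $t$.

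The exact averages of $\Omega$, from any initial distribution, form a subshell flow. So does every solution of (\ref{eq:closure}) defined for all $t\ge0$, with or without the average over admissible disorder and the limit $N\to\infty$.

Global solutions always exist for the canonical version of (\ref{eq:closure}) at finite $N$, in which $\pi_\omega$ is the distribution of largest entropy with $\pi_\omega(\Omega)=\omega$. Indeed, the set of distributions with mean $\omega$ varies continuously on the polytope of possible means, and hence so does the unique maximiser $\pi_\omega$. Euler steps of length $s\le1/N$ stay in this polytope, because $\Id+sL$ is a stochastic matrix. Peano's argument then gives a solution for all times.

\begin{theorem}
For every $d\ge16$ there are $d$ observables, defined for all $N$ and all admissible $A$, which include $m$ and $E$ and obey $\D(\Omega_\mu)\le C_dN^{-1/2}$, with the following property. Any two subshell flows $\omega,\tilde\omega$ with $\omega(0)=\tilde\omega(0)$ satisfy
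\[
\int_0^{t_*}\left(|\omega_m-\tilde\omega_m|+|\omega_E-\tilde\omega_E|\right)dt\le Cd^{-4}.
\]
In particular, this bounds the error of every global solution of (\ref{eq:closure}), for every initial distribution.
\end{theorem}

Theorem 1 also bounds the maximum over time from below. This too is sharp, if we ask only for prediction and not for a law of the form (\ref{eq:closure}).

\begin{theorem}
For every $d\ge16$ and admissible $A$ there are $d$ observables with $\D(\Omega_\mu)\le C_dN^{-1/2}$ such that $\bra\Omega\ket_x=\bra\Omega\ket_{x'}$ implies
\[
\max_{t\le t_*}|\Phi_x(t)-\Phi_{x'}(t)|\le Cd^{-4}+C_dN^{-1/2}\qquad(\Phi=m,E).
\]
\end{theorem}

Theorem 1 is proved in section 4, and Theorems 2 and 3 in section 5.

\subsection{Sensitivity to the Initial State}

\begin{lemma}
There is a constant $\lambda>0$ such that, for all $F$, $x$ and $t\ge0$,
\begin{gather}
\D(P_tF)\le e^{\lambda t}\D(F),\label{eq:grad}\\
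\Var_xF(\sigma(t))\le e^{2\lambda t}\left(t+\tfrac14\max_j(1-x_j^2)\right)\D(F)^2.\label{eq:var}
\end{gather}
\end{lemma}

\begin{proof}
Write $\partial_i=-\frac12\sigma_i\Delta_i$ for the ordinary derivative of a multilinear polynomial, so that $L=\sum_j(f(h_j)-\sigma_j)\partial_j$. Put $g_i=\partial_iP_tF$ and $M_{ij}=\partial_if(h_j)$. Since $g_j(\sigma^i)=g_j-2\sigma_i\partial_jg_i$, differentiation gives
\[
(\partial_t-L)g_i=-g_i+\sum_jM_{ij}\left(g_j-2\sigma_i\partial_jg_i\right).
\]
We use (\ref{eq:product}) and complete the square in $\partial_jg_i$:
\begin{align*}
(\partial_t-L)\sum_ig_i^2
&=-2\sum_ig_i^2+\sum_{ij}\left(2g_iM_{ij}g_j-4\sigma_ig_iM_{ij}\partial_jg_i-4w_j(\partial_jg_i)^2\right)\\
&\le\Big(2\|M\|_\op+\max_i\sum_jM_{ij}^2/w_j\Big)\sum_ig_i^2 .
\end{align*}
Now $M_{ij}=A_{ij}f'(h_j)+\order(A_{ij}^2)$, so $\|M\|_\op\le C$. Moreover $|(\log f')'|\le2\beta$ and $f'(h_j)=4\beta w_j(1-w_j)$. Hence $|M_{ij}|\le4\beta e^{4\beta K}|A_{ij}|w_j$ and $\sum_jM_{ij}^2/w_j\le C$. The maximum principle gives (\ref{eq:grad}).

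The variance in (\ref{eq:var}) equals
\[
\Var_x(P_tF)+\int_0^t\EE_x\sum_kw_k(\Delta_kP_{t-s}F)^2(\sigma(s))\,ds .
\]
By the Efron-Stein inequality the first term is at most $\sum_j(1-x_j^2)\bra(\partial_jP_tF)^2\ket_x$. Both terms are now bounded by means of (\ref{eq:grad}).
\end{proof}

\section{Smoothness of the Exact Flow}

\subsection{The First Four Derivatives}

Direct calculation gives
\begin{equation}
Lm=[f(h)]-m,\qquad LE=-[hf(h)]-2E-\theta m .
\label{eq:first}
\end{equation}
Accordingly we put $\psi(h)=f(h)$ if $\Phi=m$, and $\psi(h)=-hf(h)$ if $\Phi=E$. We define
\begin{equation}
v\equiv Lh=A(f(h)-\sigma),\qquad a\equiv A\psi'(h),\qquad
q\equiv\psi'''(h)v^3+af''(h)v^2 .
\label{eq:vaq}
\end{equation}
Thus $v_i$ is the velocity of the field at site $i$.

\begin{lemma}
Uniformly in $\sigma$, for $U=v$ and for $U=a$,
\begin{equation}
\|U\|+\|LU\|+\|(\Delta_kU_i)_{ik}\|_\op\le C .
\label{eq:tame}
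\end{equation}
Moreover $|L^j\Phi|\le C$ for $j\le3$, and
\begin{equation}
L^4\Phi=[q]+\order(1).
\label{eq:fourth}
\end{equation}
\end{lemma}

\begin{proof}
Call a function \emph{local on $I$}, where $I$ is a set of at most four sites, if it is a smooth function of $(\sigma_j,h_j)_{j\in I}$ which is bounded, together with each of its field derivatives, uniformly in $N$ and in the sites. For instance, $w_k$ is local on $\{k\}$.

Let $g:\RR\to\RR$ have bounded derivatives of every order $\ge1$. Taylor's formula gives
\begin{gather}
\Delta_kg(h_i)=-2\sigma_kA_{ik}g'(h_i)+\order(A_{ik}^2),\notag\\
Lg(h_i)=g'(h_i)v_i+R_i^g,\qquad R_i^g=\sum_kA_{ik}^2G_{ik}=\order(1),
\label{eq:chain}
\end{gather}
where $G_{ik}=4w_k\int_0^1(1-s)g''(h_i-2s\sigma_kA_{ik})\,ds$ is local on $\{i,k\}$. Since $\|v\|\le2K$, the vector $g(h)$ satisfies (\ref{eq:tame}). So does $\sigma$, and multiplication by $A$ gives (\ref{eq:tame}) for $v$ and $a$. In particular $\sum_k(\Delta_kU_i)^2\le C$ at every site.

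\emph{Local functions.} Let $G$ be local on $I$, with $|I|\le3$. For $l\notin I$, Taylor's formula writes $\Delta_lG+2\sigma_l\sum_{j\in I}A_{jl}\,\partial G/\partial h_j$ as $\sum_{j\in I}A_{jl}^2$ times a function local on $I\cup\{l\}$. For $l\in I$ the same expression is local on $I$. We multiply by $w_l$ and sum:
\[
LG=G^{(0)}+\sum_{j\in I}v_j\frac{\partial G}{\partial h_j}+\sum_{j\in I}\sum_{l\notin I}A_{jl}^2G^{(l)},
\]
with $G^{(0)}$ local on $I$ and $G^{(l)}$ local on $I\cup\{l\}$. Hence
\begin{equation}
\sum_l(\Delta_lG)^2\le C,\qquad |LG|\le C\sum_{j\in I}(1+|v_j|).
\label{eq:local}
\end{equation}
For $|I|\le2$ a second application of $L$, using (\ref{eq:product}), gives
\[
|L^2G|\le C\sum_{j\in I}\Big(1+v_j^2+|Lv_j|+\sum_lA_{jl}^2|v_l|\Big).
\]
Summing these estimates with the weights $A_{ik}^2$ we obtain
\begin{equation}
\sum_l(\Delta_lR_i^g)^2\le C,\qquad \|LR^g\|\le C,\qquad \big[|L^2R^g|\big]\le C .
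\label{eq:R}
\end{equation}

\emph{The main term.} Put $X=\psi'(h)$ and $Y=f(h)-\sigma$. By (\ref{eq:chain}),
\[
L[\psi(h)]=Q+[R^\psi],\qquad Q\equiv[XAY].
\]
From (\ref{eq:product}), (\ref{eq:tame}), (\ref{eq:chain}) and (\ref{eq:R}) we have $\sum_l(\Delta_lLg(h_i))^2\le C(1+v_i^2)$ and
\[
L^2g(h_i)=g''(h_i)v_i^2+R_i^{g'}v_i+g'(h_i)Lv_i+LR_i^g+\order(1).
\]
Together with $L\sigma=Y$ this shows that each $Z\in\{X,Y,LX,LY\}$ obeys $\|Z\|^2+\sum_l\|\Delta_lZ\|^2\le C$, and that
\begin{equation}
\|L^2X-\psi'''(h)v^2\|+\|L^2Y-f''(h)v^2\|\le C .
\label{eq:second}
\end{equation}
Let $\Gamma(X,Y)\equiv\sum_kw_k[\Delta_kX\,A\Delta_kY]$. The product rule gives
\begin{align*}
LQ&=[(LX)AY]+[XA\,LY]+\Gamma(X,Y),\\
L^2Q&=[v\,L^2X]+[a\,L^2Y]+2[(LX)A\,LY]+\Gamma(LX,Y)+\Gamma(X,LY)+L\Gamma(X,Y).
\end{align*}
By the Cauchy-Schwarz inequality $Q$ and $LQ$ are bounded, and so are the third, fourth and fifth terms of $L^2Q$. By (\ref{eq:second}) the first two terms add up to $[q]+\order(1)$.

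For the last term, regard $\Gamma(X,Y)$ as a bilinear form in the two arrays $(w_k\Delta_kX_i)_{ik}$ and $(\Delta_kY_i)_{ik}$. This form is bounded by $K$ in the norm $\|Z\|_2^2=N^{-1}\sum_{ik}Z_{ik}^2$. In either array, entry $(i,k)$ is $A_{ik}+\delta_{ik}$ times a function local on $\{i,k\}$. By (\ref{eq:local}), both arrays therefore satisfy $\|Z\|_2^2+\|LZ\|_2^2+\sum_l\|\Delta_lZ\|_2^2\le C$. The product rule gives $|L\Gamma(X,Y)|\le C$.

In view of (\ref{eq:R}) we have shown that $L^j[\psi(h)]$ is bounded for $j\le2$, and equals $[q]+\order(1)$ for $j=3$. The lemma follows from (\ref{eq:first}).
\end{proof}

We note a consequence for later use. For a fixed vector $b$, (\ref{eq:tame}) gives $\D([bv])\le C\|b\|N^{-1/2}$. Also $\partial\bra F\ket_x/\partial x_i=\bra\partial_iF\ket_x$ for every $F$. Applying (\ref{eq:grad}) and maximising over $\|b\|=1$, we find
\begin{equation}
\|\EE_xv(t)-\EE_{x'}v(t)\|\le C\|x-x'\|\qquad(t\le1).
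\label{eq:lip}
\end{equation}
Here and below $v(t)$ means $v(\sigma(t))$, and similarly for other observables.

\subsection{Zero Crossings of the Local Fields}

The quantity $[q]$ is cubic in vectors that are controlled only in mean square. However, $q_i$ is appreciable only while $h_i$ is near zero, and a fast field spends little time there. Integration over time therefore removes one power of $v_i$.

\begin{lemma}
For any initial distribution and any $\tau\le1$ there are random variables $\zeta_i\ge0$ with $\EE\|\zeta\|^2\le C\tau$ such that, with $V_i\equiv|v_i(0)|+\zeta_i$,
\begin{gather}
\sup_{t\le\tau}\left(|v_i(t)-v_i(0)|+|a_i(t)-a_i(0)|\right)\le\zeta_i,\label{eq:zeta}\\
\int_0^\tau|q_i(t)|\,dt\le C\min\{V_i,\tau V_i^2\}\left(V_i+|a_i(0)|\right).\label{eq:cross}
\end{gather}
\end{lemma}

\begin{proof}
For any observable $F$, the process $M^F(t)=F(t)-F(0)-\int_0^tLF(s)\,ds$ is a martingale. Doob's inequality gives
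\begin{equation}
\EE\sup_{t\le\tau}M^F(t)^2\le4\,\EE\int_0^\tau\sum_k(\Delta_kF)^2\,dt .
\label{eq:doob}
\end{equation}
For $U=v,a$ put $U_i^*=\sup_{t\le\tau}|U_i(t)-U_i(0)|$. Then $\EE\|U^*\|^2\le C\tau$, by (\ref{eq:tame}) and (\ref{eq:doob}).

Now take $F_i=v_i\arctan h_i$. From (\ref{eq:product}), (\ref{eq:tame}) and (\ref{eq:chain}),
\[
LF_i=\frac{v_i^2}{1+h_i^2}+\order\left(1+|v_i|+|Lv_i|\right),\qquad
\sum_k(\Delta_kF_i)^2\le C(1+v_i^2).
\]
Define
\[
\zeta_i=v_i^*+a_i^*+|M^{F_i}(\tau)|+\int_0^\tau\left(1+|v_i|+|Lv_i|\right)dt .
\]
Then $\EE\|\zeta\|^2\le C\tau$ and (\ref{eq:zeta}) holds. Since $|F_i(t)|\le\frac\pi2V_i$, integration of $LF_i$ shows that $\int_0^\tau v_i^2(1+h_i^2)^{-1}dt\le CV_i$. The same integral is trivially at most $\tau V_i^2$. Finally, $\psi'''$ and $f''$ decay exponentially, so
\[
|q_i|\le C\frac{v_i^2}{1+h_i^2}\left(V_i+|a_i(0)|\right)
\]
on $[0,\tau]$. This gives (\ref{eq:cross}).
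\end{proof}

We take $\tau=1$, average (\ref{eq:cross}) over the sites, and use (\ref{eq:fourth}) and the Markov property. The result is
\begin{equation}
\int_t^{t+1}P_s|L^4\Phi|(\sigma)\,ds\le C\qquad\mbox{for all $\sigma$ and all $t\ge0$.}
\label{eq:W41}
\end{equation}

\section{The Lower Bound}

\subsection{A Configuration with Fast Fields}

Let $S$ be a set of sites, chosen independently of the disorder, with $|S|/N\to\delta>0$. Let $1_S$ be its indicator. We regard $\RR^S$ as a subspace of $\RR^N$, with the same norm $\|\cdot\|$. Let $B:\RR^S\to\RR^N$ be the restriction of $A/J$, and let $\clip(u)=\max\{-1,\min\{u,1\}\}$.

\begin{lemma}
There are constants $\alpha,\delta_0>0$ such that for each fixed $\delta\le\delta_0$ the following holds with high probability.
\begin{enumerate}
\item[(i)] There are a configuration $\hat\sigma$ and a vector $y$ vanishing on $S$ with
\[
\|1_SA\hat\sigma\|\le C\sqrt\delta,\qquad
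\|v(\hat\sigma)-\alpha\delta^{-1/2}1_S-y\|\le C\delta^{1/4},\qquad [y^4]\le C .
\]
\item[(ii)] $\|B\|_\op\le2$, and the map $u\mapsto u-B^{\rm T}\clip(Bu)$ is $\frac12$-Lipschitz on the ball $\mathcal B=\{u\in\RR^S:\|u\|\le10^{-2}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\approx$ when the difference tends to zero in probability, in the norm $\|\cdot\|$ for vectors. Complete $(z_{ij}/\sqrt N)$ to a GOE matrix $W$ by adding an independent diagonal. Then $\|W\|_\op\le3$ with high probability, and $Au\approx JWu+J_0[u]$ uniformly for bounded $\|u\|$.

We reveal $Wu_1,\ldots,Wu_4$ in turn, where $[u_ju_k]=\delta_{jk}$ and each $u_k$ is determined by what has been revealed before. Given this past, the compression of $W$ to the orthogonal complement of $u_1,\ldots,u_{k-1}$ is again a GOE matrix with the same variances, by orthogonal invariance. So $[u_kWu_k]\approx0$, and the part of $Wu_k$ orthogonal to $u_1,\ldots,u_k$ is a standard Gaussian vector in that subspace. We complete it with $k$ independent Gaussian coordinates, which changes it by $\approx0$. Thus
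\begin{equation}
Wu_k\approx g_k+\sum_{j<k}[u_kWu_j]\,u_j ,
\label{eq:cond}
\end{equation}
where $g_k$ is a standard Gaussian vector in $\RR^N$, independent of the past. We include $g_k$ in the past from then on.

Take $u_1=1_S/\|1_S\|$ and $\hat\sigma=\sgn g_2$. Obtain $u_2$ from $g_1$, and $u_3$ from $\hat\sigma$, by Gram-Schmidt orthonormalisation. The law of large numbers gives $u_2\approx g_1$ and $u_3\approx\hat\sigma$. With $\gamma=\sqrt{2/\pi}$, equation (\ref{eq:cond}) becomes
\[
Wu_1\approx g_1,\qquad Wu_2\approx g_2+u_1,\qquad W\hat\sigma\approx g_3+\gamma g_1 .
\]
Since $[\hat\sigma]\approx0$, we have
\begin{equation}
h(\hat\sigma)\approx\hat h\equiv\theta+J(g_3+\gamma g_1).
\label{eq:hhat}
\end{equation}
The law of large numbers on $S$ gives the first bound in (i).

Choose $u_4$ so that $\hat Y\equiv f(\hat h)-\hat\sigma$ can be written as $\sum_{k\le4}c_ku_k$. Then $|c_k|\le2$, and (\ref{eq:cond}) gives
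\[
v(\hat\sigma)\approx Jc_1'u_1+\Big\{J\sum_{k\le4}c_kg_k+Jc_2'g_1+Jc_3'\hat\sigma+J_0[\hat Y]\Big\},\qquad
c_j'\equiv\sum_{k>j}c_k[u_kWu_j].
\]
With high probability the $c_j'$ are bounded by an absolute constant. Hence the vector $y'$ in braces obeys $[y'^4]\le C$, and so $\|1_Sy'\|\le C\delta^{1/4}$. We take $y=y'-1_Sy'$. Finally $Wu_1\approx u_2$, so Gaussian integration by parts gives
\[
Jc_1'\approx Jc_2\approx J[g_1f(\hat h)]\approx\alpha\equiv J^2\gamma\,\EE f'\big(\theta+J\sqrt{1+\gamma^2}\,z\big)>0,
\]
with $z$ standard Gaussian. This proves (i).

(ii) We use the standard bound \cite[Theorem II.13]{DS}: for $k\ge l$, the $l$ singular values of a $k\times l$ matrix with independent $\mathcal N(0,1/N)$ entries lie within $\sqrt{l/N}+s$ of $\sqrt{k/N}$, except with probability $2e^{-Ns^2/2}$. With high probability $B$ differs from an $N\times|S|$ matrix of this kind by at most $C\sqrt\delta$ in operator norm. The difference consists of the mean and a change of the $S\times S$ block. Taking $s=\sqrt\delta$ gives $\|B^{\rm T}B-\Id\|_\op\le\frac14$ for small $\delta$.

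There are at most $e^{N/100}$ sets of at most $N/1000$ rows. Taking $s=\frac14$ and a union bound, each such submatrix of $B$ has norm at most $1000^{-1/2}+\frac14+C\sqrt\delta\le\frac12$.

For $u,u'\in\mathcal B$ we can write $\clip(Bu)-\clip(Bu')=DB(u-u')$, with $D$ diagonal and $0\le D\le\Id$. We may take $D_{jj}=1$ unless $|(Bu)_j|>1$ or $|(Bu')_j|>1$, which happens for at most $8\cdot10^{-4}N$ rows. Therefore $\|\Id-B^{\rm T}DB\|_\op\le\frac14+\frac14$.
\end{proof}

\subsection{Prescribing the Crossing Times}

We introduce a small number $\tau\le\min\{t_*,2^{-8}\}$. It will be fixed at the end, independently of $d$. Until then constants depend on neither $\tau$ nor $d$. Put
\[
n=2d,\qquad \Lambda=n/\tau^2,\qquad \delta=\alpha^2/\Lambda^2,\qquad \eta=\sqrt\tau .
\]
For small $\tau$ we have $\delta\le\min\{\delta_0,\tau^2\}$. Let $S$ be a union of disjoint groups $S_1,\ldots,S_n$, each of $\lfloor\delta N/n\rfloor$ sites. Fix an admissible $A$ for which the conclusions of Lemma 4 hold, with $N$ large. In the configuration $\hat\sigma$, the fields on $S$ have velocity close to $\Lambda$ in mean square.

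For $p\in[-1,1]^n$ define
\[
T_k(p)=\frac\tau n\left(k-\frac12+\frac{p_k}4\right),\qquad t_i=T_k(p)\quad\mbox{for }i\in S_k .
\]

\begin{lemma}
For small $\tau$ there is a continuous map $p\mapsto x(p)\in[-1,1]^N$ such that $|x_j(p)-\hat\sigma_j|\le2\eta$ for all $j$, and $\EE_{x(p)}h_i(t_i)=0$ for every $i\in S$.
\end{lemma}

\begin{proof}
We look for $x$ of the form $x_u=(1-\eta)\hat\sigma+\eta\clip(Bu)$ with $u\in\mathcal B$. As a vector in $\RR^S$,
\[
\left(\EE_{x_u}h_i(t_i)\right)_{i\in S}=\eta JB^{\rm T}\clip(Bu)+b+G(x_u,p),
\]
where $b=1_S((1-\eta)A\hat\sigma+\theta)$ and $G_i(x,p)=\int_0^{t_i}\EE_xv_i(t)\,dt$. We have $\|b\|\le C\sqrt\delta\le C\tau$ and $\|G\|\le C\tau$. By (\ref{eq:lip}), $G$ is $C\tau$-Lipschitz in $x$. The required $u$ is a fixed point of
\[
\mathcal F(u)=u-B^{\rm T}\clip(Bu)-\frac{b+G(x_u,p)}{\eta J}.
\]
Since $\|x_u-x_{u'}\|\le2\eta\|u-u'\|$, Lemma 4(ii) shows that $\mathcal F$ is $(\frac12+C\tau)$-Lipschitz on $\mathcal B$, and that $\|\mathcal F(u)\|\le\frac12\|u\|+C\sqrt\tau$. For small $\tau$ it is a contraction of $\mathcal B$, uniformly in $p$. It is continuous in $p$, and hence so is its fixed point.
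\end{proof}

We need two properties of these initial states. First, $1-x_j(p)^2\le4\eta$ and $\D(h_i)\le2K$. So (\ref{eq:var}) and (\ref{eq:doob}) give
\begin{equation}
\EE_{x(p)}h_i(t_i)^2\le C\sqrt\tau,\qquad
\EE_{x(p)}\sup_{t\le\tau}M^{h_i}(t)^2\le C\tau\qquad(i\in S).
\label{eq:noise}
\end{equation}
Second, $\EE_{x(p)}\|\sigma(0)-\hat\sigma\|^2\le4\eta$, and $\|v(\sigma)-v(\hat\sigma)\|\le C\|\sigma-\hat\sigma\|$ by (\ref{eq:vaq}). With $\zeta$ from Lemma 3 and $y$ from Lemma 4, it follows that
\begin{equation}
\EE_{x(p)}\|\xi\|^2\le C\sqrt\tau,\qquad\mbox{where }\ \xi\equiv|v(0)-\Lambda1_S-y|+\zeta .
\label{eq:xi}
\end{equation}

\subsection{Two States with the Same Order Parameters}

Let $\Omega$ be any map into $\RR^d$. Identify the sphere $\mathbb S^d$ with the real polynomials $\Pi$ of degree at most $d$ whose coefficient vector has unit length. Such a polynomial has at most $d$ zeros. By compactness there is $\rho>0$ such that, for every $\Pi$, at least $d$ of the $2d$ numbers $|\Pi(1)|,\ldots,|\Pi(n)|$ are $\ge\rho$. Put $p_k(\Pi)=\clip(\Pi(k)/\rho)$. This map is odd and continuous.

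The Borsuk-Ulam theorem states that a continuous map $\mathbb S^d\to\RR^d$ takes equal values at some pair of antipodal points. We apply it to $\Pi\mapsto\bra\Omega\ket_{x(p(\Pi))}$ and obtain $p\in[-1,1]^n$ such that
\begin{equation}
\bra\Omega\ket_{x(p)}=\bra\Omega\ket_{x(-p)},\qquad
|\mathcal I|\ge n/2,\qquad\mbox{where }\ \mathcal I\equiv\{k:|p_k|=1\}.
\label{eq:BU}
\end{equation}
We take $x=x(p)$ and $x'=x(-p)$.

\subsection{Separation of the Two Flows}

The functions $\psi'''$ and $f''$ have poles of order four and three, respectively, at $i\pi/2\beta$. They are therefore linearly independent on $(-1,1)$. Fix a smooth function $\kappa_0$, with compact support in $(-1,1)$ and $|\kappa_0|\le1$, such that
\[
\int\kappa_0f''=0,\qquad c_0\equiv\int\kappa_0\psi'''>0 .
\]
The first condition will eliminate the term of $q$ containing $a$, which describes the reaction of the other spins to a crossing. We test both flows against
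\[
\kappa(t)=\sum_{k\in\mathcal I}\kappa_0\big(\Lambda(t-T_k(p))\big).
\]
The terms have disjoint supports inside $(0,\tau)$. By (\ref{eq:fourth}),
\begin{equation}
\int_0^\tau\kappa\,\Phi_x^{(4)}\,dt=\frac{\Lambda^2}N\sum_i\EE_xZ_i+\order(\tau),\qquad
Z_i\equiv\Lambda^{-2}\int_0^\tau\kappa\,q_i\,dt,
\label{eq:test}
\end{equation}
and likewise for $x'$. The following estimates hold for either initial state, each with its own times $t_i$. We write $\EE$ for the corresponding expectation.

\paragraph{Sites outside $S$.} Here $V_i\le|y_i|+\xi_i$, so $\min\{V_i,\tau V_i^2\}\le2\xi_i+4\tau y_i^2$. From (\ref{eq:cross}), (\ref{eq:xi}), $[y^4]\le C$ and the Cauchy-Schwarz inequality,
\begin{equation}
\frac{\Lambda^2}N\sum_{i\notin S}\EE|Z_i|\le C\tau^{1/4}.
\label{eq:bulk}
\end{equation}

\paragraph{Irregular sites in $S$.} Let $\Av$ denote $\EE$ followed by the average over $i\in S$. Put $\epsilon=\tau^{1/8}\le\frac12$ and $\ell_i=1+(\xi_i+|a_i(0)|)/\Lambda$. Since $\Lambda^2|S|/N\to\alpha^2$, equations (\ref{eq:tame}) and (\ref{eq:xi}) give
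\begin{equation}
\Av(\xi_i^2/\Lambda^2)\le C\epsilon^4,\qquad \Av\ell_i^2\le C .
\label{eq:Av}
\end{equation}
In a given run of the dynamics, call $i\in S$ \emph{regular} if
\[
\xi_i\le\epsilon\Lambda,\qquad |h_i(t_i)|\le\epsilon,\qquad \sup_{t\le\tau}|M^{h_i}(t)|\le\epsilon .
\]
Let $\chi_i$ be the indicator that $i$ is not regular. Chebyshev's inequality, with (\ref{eq:noise}) and (\ref{eq:Av}), gives $\Av\chi_i\le C\epsilon^2$. On $S$ we have $V_i\le\Lambda+\xi_i$, so (\ref{eq:cross}) gives $|Z_i|\le C(1+\xi_i/\Lambda)\ell_i$. By the Cauchy-Schwarz inequality,
\begin{equation}
\Av\big((1+|Z_i|)\chi_i\big)\le C\epsilon .
\label{eq:irregular}
\end{equation}

\paragraph{Regular sites in $S$.} Put $u=\Lambda(t-t_i)$. Throughout $[0,\tau]$ we have $|v_i(t)-\Lambda|\le\epsilon\Lambda$ and $|a_i(t)-a_i(0)|\le\epsilon\Lambda$. Also
\[
h_i(t)=h_i(t_i)+\int_{t_i}^tv_i(s)\,ds+M^{h_i}(t)-M^{h_i}(t_i),
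\]
so $|h_i(t)-u|\le\epsilon(|u|+3)$. Between $u$ and $h_i(t)$, the functions $\psi'''$, $f''$ and their first derivatives are therefore bounded by $Ce^{-\beta|u|/2}$. Substitution in (\ref{eq:vaq}) gives
\[
Z_i=\int\kappa(t_i+u/\Lambda)\left(\psi'''(u)+\frac{a_i(0)}\Lambda f''(u)\right)du+\order(\epsilon\ell_i).
\]
Call $i$ \emph{marked} if $t_i$ is one of the centres $T_k(p)$, $k\in\mathcal I$. A term of $\kappa$ centred at $t_i$ contributes exactly $c_0$ to the integral. Every centre different from $t_i$ is at distance at least $\tau/2n$ from it. The remaining terms are thus supported in $|u|\ge1/2\tau-1$, and together contribute $\order(\epsilon\ell_i)$. Hence
\begin{equation}
Z_i=c_0\,1\{i\mbox{ is marked}\}+\order(\epsilon\ell_i).
\label{eq:regular}
\end{equation}

\paragraph{Proof of Theorem 1.} For the initial state $x$, at least half of the sites of $S$ are marked, by (\ref{eq:BU}). For $x'$ none is, because $T_k(-p)\ne T_k(p)$ for $k\in\mathcal I$. Combining (\ref{eq:test})--(\ref{eq:regular}) we find, for large $N$,
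\[
\int_0^\tau\kappa\,(\Phi_x-\Phi_{x'})^{(4)}\,dt\ge\tfrac13\alpha^2c_0-C\tau^{1/8}.
\]
We now fix $\tau$ so small that the right-hand side is at least $\frac14\alpha^2c_0$. This choice does not depend on $d$. Four integrations by parts give
\[
\int_0^\tau|\Phi_x-\Phi_{x'}|\,dt\ge\frac{\alpha^2c_0}{4\Lambda^4\max|\kappa_0^{(4)}|}
=\frac{\alpha^2c_0\tau^8}{64\max|\kappa_0^{(4)}|}\;d^{-4}.
\]
The conditions imposed on $A$ did not involve $\Omega$, so (\ref{eq:lower}) is proved.

For (\ref{eq:lowerpure}), draw $\sigma$ from the distribution $\bra\cdot\ket_x$. By (\ref{eq:var}) at $t=0$, we have $|\Omega(\sigma)-\bra\Omega\ket_x|^2\le\sum_\mu\D(\Omega_\mu)^2$ with probability at least $\frac34$. The same variance bound applied to $P_t\Phi$, together with (\ref{eq:grad}), shows that $\int_0^{t_*}|\Phi_\sigma-\Phi_x|\,dt\le CN^{-1/2}$ with probability at least $\frac34$. Choose $\sigma$ with both properties, and choose $\sigma'$ for $x'$ in the same way. The triangle inequality gives (\ref{eq:lowerpure}) for large $N$.\qed

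\section{Closures that Attain the Bound}

\subsection{Choice of the Order Parameters}

Fix an integer $k_0\ge5$ with $k_0>\lambda$. For $n\ge1$ let $\varphi$ be a smooth probability density with compact support in $(0,n^{-4})$, and put
\[
\bar\Phi=\int\varphi(s)P_s\Phi\,ds .
\]
Since $|L\Phi|\le C$, we have $|\bar\Phi-\Phi|\le Cn^{-4}$. The observable $\bar\Phi$ inherits (\ref{eq:W41}) and the bounds $|L^j\bar\Phi|\le C$ for $j\le3$, with constants independent of $n$. Moreover $L^j\bar\Phi=(-1)^j\int\varphi^{(j)}(s)P_s\Phi\,ds$, so (\ref{eq:grad}) gives
\begin{equation}
|L^j\bar\Phi|\le C_n,\qquad \D(L^j\bar\Phi)\le C_nN^{-1/2}\qquad(j\le4).
\label{eq:smooth}
\end{equation}
For each of $\Phi=m,E$ we take as order parameters $\Phi$ itself and
\[
X_j=L^j\bar\Phi\quad(0\le j\le3),\qquad
Y=(k_0-L)^{-1}|L^4\bar\Phi|,\qquad
Z_k=(k-L)^{-1}\bar\Phi\quad(k_0\le k\le k_0+n),
\]
where $(k-L)^{-1}=\int_0^\infty e^{-kt}P_t\,dt$. This makes $2n+14$ observables. For given $d\ge16$ we take $n=\lfloor d/2\rfloor-7$, and add a constant observable if $d$ is odd.

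All these observables are bounded by a constant independent of $n$; for $Y$ this follows from (\ref{eq:W41}). They obey $\D\le C_nN^{-1/2}$, by (\ref{eq:grad}), (\ref{eq:smooth}), $k_0>\lambda$ and $\D(|F|)\le\D(F)$. In every configuration they satisfy
\begin{equation}
|\Phi-X_0|\le Cn^{-4},\quad LX_j=X_{j+1}\ \ (j\le2),\quad
|LX_3|\le k_0Y-LY,\quad LZ_k=kZ_k-X_0 .
\label{eq:relations}
\end{equation}
These relations, and the bounds on the observables, define a closed convex set which depends on neither $N$ nor $A$. They therefore hold throughout $\mathcal K$.

\subsection{Accuracy of the Closed Equations}

We now prove Theorem 2. Let $\omega$ be a subshell flow, and let $z(t)$ be its $X_0$-component. By (\ref{eq:relations}), the derivatives $z',z'',z'''$ are its $X_1,X_2,X_3$-components, and are bounded. Also $|z^{(4)}|\le k_0\omega_Y-\dot\omega_Y$, whence $\int_t^{t+1}|z^{(4)}|\le C$ for all $t$. The last relation in (\ref{eq:relations}) reads $\frac{d}{dt}(e^{-kt}\omega_{Z_k})=-e^{-kt}z$. Since $\omega_{Z_k}$ is bounded,
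\[
\int_0^\infty e^{-kt}z(t)\,dt=\omega_{Z_k}(0)\qquad(k_0\le k\le k_0+n).
\]

Let $\tilde\omega$ be a second subshell flow with the same initial point, and $\tilde z$ its $X_0$-component. Define
\[
g(s)=s^{k_0-1}(z-\tilde z)(-\log s)\qquad(0<s\le1).
\]
The identity above says that $g$ is orthogonal on $[0,1]$ to all polynomials of degree at most $n$. The functions $g,g',g'',g'''$ vanish at $s=1$, because the initial points agree. They vanish at $s=0$, because $k_0\ge5$. Furthermore
\[
\int_0^1|g^{(4)}|\,ds\le C\int_0^\infty e^{-(k_0-4)t}\sum_{j\le4}|(z-\tilde z)^{(j)}|\,dt\le C .
\]
Let $F$ be a fourfold primitive of $\sgn g$. Jackson's theorem \cite[Chapter 7]{DL} states that a function on $[0,1]$ with a $1$-Lipschitz third derivative is uniformly within $Cn^{-4}$ of a polynomial of degree at most $n+4$. Let $\Pi$ be such a polynomial for $F$. Then
\[
\int_0^\infty e^{-k_0t}|z-\tilde z|\,dt=\int_0^1|g|\,ds
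=\int_0^1g\,(F-\Pi)^{(4)}ds=\int_0^1g^{(4)}(F-\Pi)\,ds\le Cn^{-4}.
\]
Together with the first relation in (\ref{eq:relations}), this proves Theorem 2.\qed

\subsection{The Maximal Error}

Finally we prove Theorem 3. Take $n=\lfloor d/10\rfloor$, and $\bar\Phi$ as above. For $z\in C^4[0,t_*]$ define knots $s_0,\ldots,s_n$ by
\[
\int_0^{s_j}(1+|z^{(4)}|)\,dt=\frac jn\int_0^{t_*}(1+|z^{(4)}|)\,dt ,
\]
and put
\[
\mathcal E(z)=\big(s_j,z(s_j),z'(s_j),z''(s_j),z'''(s_j)\big)_{0\le j<n}\in\RR^{5n}.
\]
Since the integrand is at least one, replacing $z$ by $\tilde z$ moves each knot by at most $2\int|z^{(4)}-\tilde z^{(4)}|$. On bounded subsets of $C^4$, the map $\mathcal E$ is therefore Lipschitz in the norm $\|z\|_*=\sum_{j\le4}\int_0^{t_*}|z^{(j)}|$, which controls the maxima of $z,\ldots,z'''$.

Let $z_x(t)=\EE_x\bar\Phi(\sigma(t))$. As order parameters we take the components of $\mathcal E(z_\sigma)$ for $\Phi=m$ and for $\Phi=E$, padded with constants. By (\ref{eq:grad}), (\ref{eq:smooth}) and Minkowski's inequality they obey $\D\le C_nN^{-1/2}$. By (\ref{eq:var}) we also have $\bra\|z_\sigma-z_x\|_*\ket_x\le C_nN^{-1/2}$. Hence $\bra\Omega\ket_x=\bra\Omega\ket_{x'}$ implies $|\mathcal E(z_x)-\mathcal E(z_{x'})|\le C_nN^{-1/2}$.

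Consider an interval between successive knots of $z_x$. By (\ref{eq:W41}) its length is at most $C/n$. The integral of $|z_x^{(4)}|+|z_{x'}^{(4)}|$ over it is at most $C/n+C_nN^{-1/2}$. At its left end, $z_x-z_{x'}$ and its first three derivatives are at most $C_nN^{-1/2}$ in absolute value. Taylor's formula gives $|z_x-z_{x'}|\le Cn^{-4}+C_nN^{-1/2}$ on the interval. Since $|\bar\Phi-\Phi|\le Cn^{-4}$, Theorem 3 follows.\qed

\section{Discussion}

We have shown that, at positive finite temperature and on a fixed time interval, the best description of the SK dynamics by $d$ order parameters has worst-case error of order $d^{-4}$. No finite extension of the theory of \cite{CS} is exact for all initial states, and no sequence of extensions converges uniformly at a faster rate. The lower bound applies, for instance, to any representation of the spin-field distribution of \cite{LCS} by $d$ bins or $d$ moments. On the other hand, the equipartitioning assumption costs nothing in the exponent. With the observables of section 5.1, any weighting of the subshells gives the optimal rate for the time-averaged error.

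The obstruction does not require a glassy phase. It is present at arbitrarily high temperature and on arbitrarily short time intervals. By (\ref{eq:hhat}) the configuration $\hat\sigma$ has $m\approx r\approx0$. Taking $\tau$ small, at a cost in the constant $c$, therefore places our examples as close as we wish to the origin of the $(m,r)$ plane. This is well inside the region where \cite{CS} find replica symmetry to be stable. The disorder enters through Lemma 4, which says that the remaining spins can drive the fields on a small set of sites rapidly, and can adjust them individually.

The results have definite limits. The initial states in Theorem 1 are built from the couplings, so the theorem says nothing about the accuracy attainable for one particular experiment, such as a quench from a random state. The observables in Theorem 2 are defined through the exact semigroup. They establish what the closure method can achieve, but we have no replica formula for their subshell averages, and we do not prove that these averages converge as $N\to\infty$. Our constants are not uniform as $\beta\to\infty$ or $t_*\to\infty$, and the optimal rate at zero temperature or on unbounded time intervals remains open.

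\begin{thebibliography}{99}
\bibitem{SK} D. Sherrington and S. Kirkpatrick, Phys. Rev. Lett. {\bf 35} (1975) 1792.
\bibitem{SZ} H. Sompolinsky and A. Zippelius, Phys. Rev. B {\bf 25} (1982) 6860.
\bibitem{Gr} M. Grunwald, Probab. Theory Relat. Fields {\bf 106} (1996) 187.
\bibitem{DGPZ} Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborov\'a, \emph{Sequential dynamics in Ising spin glasses}, arXiv:2506.09877.
\bibitem{Sz26} G. Szamel, \emph{Glauber dynamics of the Sherrington-Kirkpatrick spin-glass model: a dynamical cavity method}, arXiv:2611.04078.
\bibitem{CS} A.C.C. Coolen and D. Sherrington, \emph{Order parameter flow in the SK spin-glass I: replica symmetry}, arXiv:cond-mat/9406104.
\bibitem{CF} A.C.C. Coolen and S. Franz, J. Phys. A {\bf 27} (1994) 6947.
\bibitem{LCS} S.N. Laughton, A.C.C. Coolen and D. Sherrington, \emph{Order-parameter flow in the SK spin-glass II: inclusion of microscopic memory effects}, arXiv:cond-mat/9507108.
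\bibitem{Mac} J. MacLaurin, \emph{An emergent autonomous flow for mean-field spin glasses}, arXiv:2003.06741.
\bibitem{Sz97} G. Szamel, \emph{Kinetic theory approach to the SK spin glass model with Glauber dynamics}, arXiv:cond-mat/9706185.
\bibitem{BGJ} G. Ben Arous, R. Gheissari and A. Jagannath, \emph{Bounding flows for spherical spin glass dynamics}, arXiv:1808.00929.
\bibitem{DHM} R.A. DeVore, R. Howard and C. Micchelli, Manuscripta Math. {\bf 63} (1989) 469.
\bibitem{BE} D. Bakry and M. \'Emery, in \emph{S\'eminaire de Probabilit\'es XIX}, Lecture Notes in Math. {\bf 1123} (Springer, 1985) 177.
\bibitem{Wang} S. Wang, \emph{Optimal mixing of Glauber dynamics for the Sherrington-Kirkpatrick model at $\beta<1/2$}, arXiv:2608.22159.
\bibitem{Mo} C.S. Morawetz, Proc. R. Soc. A {\bf 306} (1968) 291.
\bibitem{Bo} E. Bolthausen, Commun. Math. Phys. {\bf 325} (2014) 333.
\bibitem{LV} Yu. Lyubarskii and R. Vershynin, IEEE Trans. Inf. Theory {\bf 56} (2010) 3491.
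\bibitem{An} A.C. Antoulas, \emph{Approximation of Large-Scale Dynamical Systems} (SIAM, 2005).
\bibitem{DS} K.R. Davidson and S.J. Szarek, in \emph{Handbook of the Geometry of Banach Spaces}, Vol. I (North-Holland, 2001) 317.
\bibitem{DL} R.A. DeVore and G.G. Lorentz, \emph{Constructive Approximation} (Springer, 1993).
\end{thebibliography}

\end{document}
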